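\documentclass{elsart}
\usepackage{amsmath,amsfonts}

\def\cD{{\mathcal{D}}}
\def\cH{{\mathcal{H}}}
\def\cI{{\mathcal{I}}}
\def\cS{{\mathcal{S}}}
\def\cP{{\mathcal{P}}}
\def\cQ{{\mathcal{Q}}}
\def\cR{{\mathcal{R}}}
\def\cU{{\mathcal{U}}}
\def\cW{{\mathcal{W}}}

\begin{document}

\begin{frontmatter}
\title{Jizba--Arimitsu axioms: a short proof of the corrected
uniqueness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary solution of the axioms by which Jizba
and Arimitsu combined the entropies of R\'enyi and Tsallis. The
formula they announced is known to be incorrect for $q\neq1$, so we
prove the theorem in the corrected form due to Ili\'c and
Stankovi\'c: for $q>0$ the non--constant solutions are the
$q$--deformations of positive multiples of R\'enyi's entropy. For
$q\neq1$ the proof rests on evaluating a single entropy in two
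ways. It quotes no theorem on means or functional equations, and it
does not require the function defining the mean to be continuous.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Shannon~\cite{Sh} and Khinchin~\cite{Kh} showed that an information
measure is essentially fixed by its chain rule, i.e., by the way it
treats an experiment performed in two stages. The rule involves two
operations: the entropies of the second stage are averaged, and the
average is added to the entropy of the first stage. A change in the
average leads to R\'enyi's entropy, and a change in the addition to
the entropy of Tsallis. Jizba and Arimitsu~\cite{JA} allowed both
changes at once. Their main theorem asserts that the resulting
(J--A) axioms single out a new, hybrid entropy.

That assertion cannot be proved as printed, because it is false for
$q\neq1$. Ili\'c and Stankovi\'c~\cite{IS1,IS2} located the faulty
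step, gave a counterexample and found the correct solutions. Jizba
and Korbel~\cite{JK} confirmed that the hybrid entropy violates the
chain rule. The theorem to be proved is thus the complete solution
of the unchanged J--A axioms, and the simplest proof known to us is
that of Refs.~\cite{IS1,IS2}. It evaluates the entropy on uniform
distributions, passes through rational ones to a representation by
a quasi--linear mean, and then quotes the classification of all
additive entropies of that form (Theorem~3.2 of Ref.~\cite{IS1}).
The family so obtained is too large and has to be cut down by
another use of the chain rule. The function $f$ defining the mean
is assumed continuous, and is identified by the theorem on equal
means~\cite{HLP}.

Here we take a shorter route. For $q\neq1$ the sum $\sum_kp_k^q$
already occurs in the axioms, as the normalization of the weights,
and we show that it can be read off from the value of the entropy.
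Additivity does the rest. Rational approximation, the
classification of means and the fitting of parameters all drop out.
For $q=1$ a few lines bring us back to Khinchin's argument. The
proof is self--contained, covers every real $q$, and assumes no
regularity of $f$.

Several ingredients are borrowed. The substitution (\ref{h}), known
as Dar\'oczy's mapping, serves the same purpose in
Refs.~\cite{IS1,IS2}. The comparison of high powers, and the use of
rational distributions at $q=1$, come from Refs.~\cite{Sh,Kh}. The
fact that a symmetric additive mean is arithmetic is classical,
cf.~Ref.~\cite{Acz}. For the linear chain rule with $q\neq1$, a
very short proof by evaluating one entropy in two ways was given by
Leinster~\cite{Le}. What we believe to be new is the use of
Eqs.~(\ref{coin}) and (\ref{key}), which eliminate an unknown mean.

\section{R\'enyi's entropy: the additive case}\label{renyi}

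Fix $q\in\mathbb{R}$. For a distribution $\cP=(p_1,\ldots,p_n)$ we
define the power sum, the escort weights and R\'enyi's
entropy~\cite{Re} by
\begin{equation}
Z(\cP)=\sum_kp_k^q\,,\qquad
\varrho_k=\frac{p_k^q}{Z(\cP)}\,,\qquad
\cI_q(\cP)=\frac{\ln Z(\cP)}{1-q}\,,
\end{equation}
with $\cI_1(\cP)=-\sum_kp_k\ln p_k$. Sums run over outcomes of
positive probability. The uniform distribution on $n$ outcomes is
denoted by $\cU_n$.

Suppose that an experiment $A$ has distribution $\cP$, and that
after its $k$--th outcome an experiment $B$ has distribution
$\cQ_k$. The joint experiment $A\cap B$ then has distribution
\begin{equation}
\cR=(p_1\cQ_1,\ldots,p_n\cQ_n)\,,\qquad\text{and}\qquad
Z(\cR)=Z(\cP)\sum_k\varrho_kZ(\cQ_k)\,.\label{R}
\end{equation}
We say that $\cR$ {\em refines} $\cP$. If all $\cQ_k$ equal $\cQ$
we write $\cR=\cP\times\cQ$. The $m$--fold product of $\cP$ with
itself is $\cP^m$, and $\cP^0=\cU_1$.

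Directly from the definitions,
\begin{equation}
\cI_q\geq0\,,\qquad
\cI_q(\cP\times\cQ)=\cI_q(\cP)+\cI_q(\cQ)\,,\qquad
\cI_q(\cU_n)=\ln n\,.\label{I}
\end{equation}
For $q>0$ the function $\cI_q$ is continuous and, by Jensen's
inequality, maximal at $\cU_n$. For $q\leq0$ it is discontinuous,
since $\cI_q(t,1-t)\geq(\ln2)/(1-q)$ for $0<t<1$ while
$\cI_q(1,0)=0$. An axiomatics for $\cI_q$ based on ordinary
addition and a quasi--linear mean was given in Ref.~\cite{JA0}.

\section{Tsallis entropy: the deformed case}\label{tsallis}

The $q$--deformed sum is $x\oplus y=x+y+(1-q)xy$. It is related to
the ordinary sum through
\begin{equation}
h(x)=\frac{e^{(1-q)x}-1}{1-q}\,,\qquad
h(x+y)=h(x)\oplus h(y)\,,\label{h}
\end{equation}
where $h(x)=x$ if $q=1$. The function $h$ is continuous and
strictly increasing, and it maps $[0,\infty)$ onto the interval
\[
J=[0,\infty)\quad\text{if }q\leq1\,,\qquad
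J=\bigl[0,\,1/(q-1)\bigr)\quad\text{if }q>1\,.
\]
The entropy of Havrda and Charv\'at~\cite{HC} and
Tsallis~\cite{Ts} is $\cS_q=h(\cI_q)$. For $q>0$ its values fill
$J$. Eq.~(\ref{R}), or Shannon's chain rule if $q=1$, gives
\begin{equation}
h\bigl(\cI_q(\cR)-\cI_q(\cP)\bigr)
=\sum_k\varrho_k\,\cS_q(\cQ_k)\,.\label{S}
\end{equation}
This is the chain rule with deformed addition and a linear mean, on
which Abe~\cite{Abe} based his axiomatics for $\cS_q$.

\section{J--A axioms and their complete solution}\label{axioms}

The axioms of Ref.~\cite{JA} concern an entropy $\cD$, defined on
all finite distributions, and an auxiliary function $f$:
\begin{enumerate}
\item For each $n$, $\cD(p_1,\ldots,p_n)$ is continuous on the
closed simplex.

\item For each $n$, $\cD(p_1,\ldots,p_n)\leq\cD(\cU_n)$.

\item Every refinement (\ref{R}) satisfies
$\cD(\cR)=\cD(\cP)\oplus\cD(B|A)$, where
\[
\cD(B|A)=f^{-1}\Bigl(\sum_k\varrho_k\,
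f\bigl(\cD(\cQ_k)\bigr)\Bigr)\,.
\]

\item $f$ is a positive one--to--one function on $[0,\infty)$.

\item Outcomes of probability zero may be added or omitted without
changing $\cD$.
\end{enumerate}
Axiom~3 presupposes that its terms are defined, so $\cD$ and
$\cD(B|A)$ lie in the domain $[0,\infty)$ of $f$. As in the proofs
of Refs.~\cite{Kh,JA,IS1}, axiom~5 applies to a zero in any
position, so the $\cQ_k$ may have different lengths. We use no
other symmetry of $\cD$.

\medskip
\noindent{\bf Theorem.} {\em Let $q\in\mathbb{R}$. The constant
solutions of axioms 1--5 are $\cD=0$ and, if $q>1$, also
$\cD=1/(q-1)$. They admit every $f$ obeying axiom~4. For $q\leq0$
there are no other solutions. For $q>0$ the other solutions are
exactly
\begin{equation}
\cD(\cP)=h\bigl(c\,\cI_q(\cP)\bigr)=
\begin{cases}
\dfrac{\bigl(\sum_kp_k^q\bigr)^c-1}{1-q}\,,&q\neq1\,,\\[3mm]
-c\sum_kp_k\ln p_k\,,&q=1\,,
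\end{cases}\label{sol}
\end{equation}
with a constant $c>0$. The solution (\ref{sol}) admits an $f$
obeying axiom~4 if and only if, on $J$, $f$ is an affine function
of $f_c(y)=h\bigl(h^{-1}(y)/c\bigr)$.}
\medskip

The family (\ref{sol}) consists of entropies of Sharma--Mittal
type~\cite{SM}. For $q>0$ and continuous $f$ it is the family found
in Theorem~2.3 of Ref.~\cite{IS2}, where the constant solutions are
not listed.

The solution announced in Ref.~\cite{JA} is instead
$h(-\sum_k\varrho_k\ln p_k)$. It equals $h(\ln n)$ at $\cU_n$, so
it could belong to (\ref{sol}) only with $c=1$, i.e., only if
$-\sum_k\varrho_k\ln p_k=\cI_q(\cP)$. But if $q\neq1$ and the
positive $p_k$ are not all equal, strict concavity of the logarithm
gives
\[
(1-q)\sum_k\varrho_k\ln p_k\ <\
\ln\sum_k\varrho_k\,p_k^{1-q}\ =\ -(1-q)\,\cI_q(\cP)\,.
\]
Hence the hybrid entropy solves the axioms only at $q=1$.

\section{Steps of the proof}\label{proof}

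In Steps 1--4 we assume that $\cD$ and $f$ satisfy the axioms.
Step~5 is the converse.

\medskip
\noindent{\em Step 1. Removing the deformation.}
We first check that $\cD$ and $\cD(B|A)$ lie in $J$, unless $q>1$
and $\cD$ is the constant $1/(q-1)$. Only $q>1$ needs an argument.
Put $F=1+(1-q)\cD$ and suppose that $F$ is not identically zero.
Axiom~3 says that
\begin{equation}
F(\cR)=F(\cP)\,\bigl[1+(1-q)\cD(B|A)\bigr]\,,\label{F}
\end{equation}
and in particular $F(\cP\times\cQ)=F(\cP)F(\cQ)$. Taking
$\cQ=\cU_1$ we get $F(1,0)=F(\cU_1)=1$. By continuity, the coin
$\cW=(2^{-1/m},1-2^{-1/m})$ has $F(\cW)\neq0$ for large $m$, and
then $F(\cW^m)\neq0$. The first entry of $\cW^m$ is $1/2$, so
$\cW^m$ refines $\cU_2$, and (\ref{F}) shows that $F(\cU_2)\neq0$.
For any $\cP$ with $n$ outcomes, axioms 2 and 5 now give
\[
F(\cP)\geq F(\cU_{4^n})=F(\cU_2)^{2n}>0\,.
\]
The bracket in (\ref{F}) is therefore positive too, which completes
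the check.

Leaving that constant solution aside, we may put
$\cH=h^{-1}\circ\cD$ and $g=f\circ h$. Then $\cH\geq0$ obeys axioms
1, 2 and 5, the function $g$ is one--to--one on $[0,\infty)$, and
axiom~3 is equivalent to
\begin{equation}
g\bigl(\cH(\cR)-\cH(\cP)\bigr)
=\sum_k\varrho_k\,g\bigl(\cH(\cQ_k)\bigr)\,.\label{chain}
\end{equation}
In particular $\cH(\cP\times\cQ)=\cH(\cP)+\cH(\cQ)$ and
$\cH(\cU_1)=0$. Let $d=\cH(\cU_2)$. Since
$0\leq\cH(\cP)\leq\cH(\cU_{2^n})=nd$, the case $d=0$ gives $\cD=0$.
We assume from now on that $d>0$, and prove that $\cH=c\,\cI_q$
with $c=d/\ln2$.

\medskip
\noindent{\em Step 2. The entropy determines the power sum.}
For any $\cP$ let
\[
\cP^*=\bigl(\tfrac12p_1,\ldots,\tfrac12p_n,\tfrac12\bigr)\,.
\]
This describes tossing a fair coin and performing $\cP$ only after
heads. As $\cP^*$ refines $\cU_2$, Eq.~(\ref{chain}) gives
\begin{equation}
g\bigl(\cH(\cP^*)-d\bigr)
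=\tfrac12\,g\bigl(\cH(\cP)\bigr)+\tfrac12\,g(0)\,.\label{coin}
\end{equation}
So the number $\cH(\cP)$ determines $\cH(\cP^*)$. Since
$\cH(\cP\times\cU_2)=\cH(\cP)+d$, it also determines
$\cH\bigl((\cP\times\cU_2)^*\bigr)$.

On the other hand, $(\cP\times\cU_2)^*$ refines $\cP^*$: each of
the first $n$ outcomes is split into two halves, and the last one
is left alone. The total escort weight of those $n$ outcomes in
$\cP^*$ is $Z(\cP)/(Z(\cP)+1)$. Hence, by (\ref{chain}) again,
\begin{equation}
g\Bigl(\cH\bigl((\cP\times\cU_2)^*\bigr)-\cH(\cP^*)\Bigr)
=g(0)+\frac{Z(\cP)}{Z(\cP)+1}\,\bigl[g(d)-g(0)\bigr]\,.\label{key}
\end{equation}
The left side depends only on $\cH(\cP)$, and $g(d)\neq g(0)$.
Therefore
\begin{equation}
\cH(\cP)=\cH(\cQ)\quad\Longrightarrow\quad
Z(\cP)=Z(\cQ)\,.\label{level}
\end{equation}

\medskip
\noindent{\em Step 3. The case $q\neq1$.}
Let $\cH(\cP)\leq\cH(\cQ)$. By continuity, the segment from
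$(1,0,\ldots,0)$ to $\cQ$ contains a distribution $\cW$ with
$\cH(\cW)=\cH(\cQ)-\cH(\cP)$. Then $\cH(\cQ)=\cH(\cP\times\cW)$,
so (\ref{level}) and (\ref{I}) give
$\cI_q(\cQ)=\cI_q(\cP\times\cW)\geq\cI_q(\cP)$. Thus inequalities
between values of $\cH$ pass to $\cI_q$.

Given $\cP$ and an integer $m\geq1$, let $l$ be the integer part of
$m\cH(\cP)/d$. Then
$\cH(\cU_2^{\,l})\leq\cH(\cP^m)\leq\cH(\cU_2^{\,l+1})$, and
consequently
\[
l\ln2\ \leq\ m\,\cI_q(\cP)\ \leq\ (l+1)\ln2\,.
\]
Both $\cH(\cP)/d$ and $\cI_q(\cP)/\ln2$ thus lie in
$[l/m,(l+1)/m]$. Letting $m\to\infty$ we obtain $\cH=c\,\cI_q$.
Since $\cH$ is continuous, this also forces $q>0$.

\medskip
\noindent{\em Step 4. The case $q=1$.}
Now $\varrho_k=p_k$. The set of values of $\cH$ is closed under
addition, and for vectors $x=(x_1,\ldots,x_N)$ of such values we
put
\[
M(x)=g^{-1}\Bigl(\frac1N\sum_kg(x_k)\Bigr)\,.
\]
Let $x_k=\cH(\cP_k)$ and $y_k=\cH(\cQ_k)$. Refine $\cU_N$ by the
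$\cP_k$, and then refine each outcome of the $k$--th block by
$\cQ_k$. Every block has total weight $1/N$, so by (\ref{chain})
the entropy grows first by $M(x)$ and then by $M(y)$. Refining
$\cU_N$ at once by the $\cP_k\times\cQ_k$ produces the same
distribution, so
\[
M(x+y)=M(x)+M(y)\,.
\]
The $N$ cyclic shifts of $x$ have the same mean, and they add up to
the vector whose entries all equal $\sum_kx_k$. Hence
$NM(x)=\sum_kx_k$, i.e., $M$ is the arithmetic mean.

We finish as in Ref.~\cite{Kh}. By axioms 2 and 5, $\cH(\cU_n)$ is
non--decreasing in $n$. Thus $2^l\leq n^m<2^{l+1}$ implies
$ld\leq m\cH(\cU_n)\leq(l+1)d$, and $m\to\infty$ gives
$\cH(\cU_n)=c\ln n$. Let next $p_k=n_k/N$ with positive integers
$n_k$. Refining $\cP$ by the $\cU_{n_k}$ produces $\cU_N$. By
(\ref{chain}) the entropy grows by $M(x)$, where $x$ lists each
$c\ln n_k$ exactly $n_k$ times. Therefore
\[
\cH(\cP)=c\ln N-\sum_kp_k\,c\ln n_k=c\,\cI_1(\cP)\,.
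\]
Continuity extends this to all $\cP$.

\medskip
\noindent{\em Step 5. The converse, and the function $f$.}
The two constants satisfy $y\oplus y=y$, so they are solutions for
every $f$ obeying axiom~4. Let now $q>0$, $c>0$ and
$\cD=h(c\,\cI_q)$. Axioms 1, 2 and 5 are inherited from $\cI_q$.
The function $f_c$ is an increasing bijection of $J$ onto itself,
so any $f$ obeying axiom~4 can be written on $J$ as
$f=\varphi\circ f_c$. Then $g(cx)=\varphi(h(x))$, and by (\ref{S})
axiom~3, in its form (\ref{chain}), reads
\[
\varphi\Bigl(\sum_k\varrho_k\,\cS_q(\cQ_k)\Bigr)
=\sum_k\varrho_k\,\varphi\bigl(\cS_q(\cQ_k)\bigr)\,.
\]
Here $(\varrho_k)$ is an arbitrary distribution and the
$\cS_q(\cQ_k)$ are arbitrary points of $J$. So this is precisely
the statement that $\varphi$ is affine on $J$. Finally, such an $f$
exists: take $f=1+f_c$ on $J$ and $f(y)=1+y$ on the rest of
$[0,\infty)$. This function is positive, continuous and strictly
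increasing. The theorem is proved.

\section{Conclusions and outlook}\label{concl}

The J--A axioms are rigid because the escort weights reveal the
power sum. Eq.~(\ref{key}) recovers $Z(\cP)$ from the entropy
whatever the function $f$ may be, so $f$ need not be found until
the entropy is known. For $q>0$ the only freedom left in a
non--constant solution is the constant $c$, and the normalization
$\cD(\cU_2)=h(\ln2)$ selects the entropy of Tsallis.

Steps 2--4 use the additive rule (\ref{chain}) but never the form
of $h$. With $d=\ln2$ they therefore also prove, for non--negative
entropies and $q>0$, the characterization of R\'enyi's entropy in
Ref.~\cite{JA0}. For $q\neq1$ they do so without its maximality
axiom, which Steps 2 and 3 do not use. In the same way they apply
to the other deformed sums considered in Ref.~\cite{IS1}, generated
by a continuous, strictly increasing $h$ with $h(0)=0$, provided
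that the entropies and conditional entropies lie in
$h([0,\infty))$. Under that proviso every non--constant solution is
a function of $\cI_q$. A chain rule for the hybrid entropy at
$q\neq1$ must accordingly use a different conditional entropy or
carry a correction term. Both options are discussed in
Ref.~\cite{JK}.

\end{document}
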